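# The shape of the rate function for Markov-modulated infinite-server queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an initially empty infinite-server queue in which a finite irreducible Markov chain modulates the arrival rate, the exponential service requirements and the positive work rate of the servers. The arrivals and the chain are sped up by the same factor. We ask which functions occur as the large deviations rate function of the number of jobs at a fixed time. Above the mean, the rate function is always strictly convex and real analytic. Below the mean it can have arbitrarily many corners. As the state space and the parameters vary, it approximates there every non-increasing shape allowed by the curvature bound for Poisson mixtures. We determine the closure of the set of rate functions exactly, and show that it shrinks if either the service requirements or the work rate is left unmodulated.

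## 1 Introduction

Jobs in an infinite-server queue do not interact. Given the environment, their number is Poisson, so an unusual number of jobs is caused by a Poisson fluctuation, by an unusual environment, or by both. The rate function records the cheapest combination.

Its shape carries information of its own. Convexity decides whether it can be recovered from the moment generating function. A corner marks a level at which the most likely cause of the rare event changes abruptly. It is therefore natural to ask which shapes are possible.

*Model.* We use the model of Jansen, Mandjes, De Turck and Wittevrongel [13], with a finite irreducible Markov chain as background process. In state $i$, jobs arrive at rate $\lambda_i\ge0$, new jobs receive exponential requirements with parameter $\kappa_i\ge0$, and all servers work at rate $\mu_i>0$. The classical special cases are Model I ($\kappa$ constant) and Model II ($\mu$ constant). The system starts empty, and the arrival rates and transition rates are multiplied by $n$. The number of jobs at time $t$, divided by $n$, then satisfies a large deviations principle (LDP). Its rate function $I$ vanishes at the limiting mean $m$.

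*Main result.* Let $\ell(m;\cdot)$ be the Poisson rate function with mean $m>0$. Let $\mathcal F_m$ be the set of continuous $F:[0,\infty)\to[0,\infty)$ with $F(m)=0$ such that

- **(F1)** $\ell(m;\cdot)-F$ is convex and non-negative;
- **(F2)** $F$ is non-increasing on $[0,m]$;
- **(F3)** $F$ is convex on $[m,\infty)$.

We prove that $\mathcal F_m$ is exactly the set of locally uniform limits of rate functions with mean $m$, where the state space and all parameters may vary.

Condition (F1) is essentially the bound $F''(a)\le1/a$ that comes from Poisson mixing, and (F2) is elementary. The substance of the result is that (F3) always holds, that it has no counterpart below the mean, and that the two sides can be prescribed independently.

*Literature.* The representation of the number of jobs as a Poisson mixture is due to D'Auria [5], and was extended to the present model in [13]. Decay rates for Models I and II were found in [2, 4], and exact asymptotics for an unscaled chain in [3]. The paper [13] proves a full LDP for general background processes. It computes $I$ for an irreducible chain that is unscaled or sped up superlinearly, and in both cases $I$ is convex. Its non-convex illustration [13, Ex. 4.3] assumes a disconnected set of attainable parameters, which an irreducible chain does not produce.

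The closest earlier work on the linear scaling is that of De Turck and Mandjes [7]. They express the decay rate of the overflow probability as a variational problem and study the system conditional on overflow. Later large deviations results such as [6, 11] modulate only the arrivals, so that the Poisson parameter is linear in the environment. In other models, corners caused by competing optimal paths are known as Lagrangian phase transitions [1]. We know of no earlier study of the possible shapes of $I$.

*Contributions.* First, we reduce the variational problem for $I$ to an optimization over three real variables, for any number of states. Above the mean we solve it and show that the optimal behavior of the environment is unique. This also gives a formula for the largest attainable parameter of [13]. The tool is to use the work done by a server as the clock. Such inversions of time are standard (cf. [10]); here the inversion makes the Poisson parameter linear.

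Second, we construct queues that approximate every member of $\mathcal F_m$. Third, we show that Model II, Model I and the model of [13] give three strictly increasing classes of shapes.

*Organization.* Section 2 sets up the problem. Section 3 computes $I$, and Section 4 proves the main result. Section 5 gives examples and Section 6 concludes. The appendices treat Perron eigenvalues (Section A) and Poisson rate functions (Section B).

## 2 Model and problem description

Fix $t>0$. A *queue* is a quadruple $(Q,\lambda,\kappa,\mu)$. Here $Q$ is an irreducible generator on a finite set $\mathcal E$ with stationary law $\pi$, and $\lambda_i\ge0$, $\kappa_i\ge0$, $\mu_i>0$, with $\lambda\ne0$. Write $\mu_-$ and $\mu_+$ for the smallest and largest work rate, $\mathbf 1$ for the all-ones vector, and $|\rho|=\langle\rho,\mathbf 1\rangle$ for vectors $\rho\ge0$. Put
$$g_i(u)=\lambda_ie^{-\kappa_iu}.$$

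Let $\Delta$ be the set of probability vectors on $\mathcal E$. A *profile* is a measurable map $p:[0,t]\to\Delta$, defined up to null sets. We think of $p(s)$ as the local occupation frequencies of the environment at time $t-s$. Define
$$w_p(s)=\int_0^s\langle p(r),\mu\rangle\,dr,\qquad \Phi(p)=\int_0^t\langle p(s),g(w_p(s))\rangle\,ds,\qquad C(p)=\int_0^tD(p(s))\,ds,$$
where $D$ is the Donsker–Varadhan function of $Q$ (Section A).

We give the set of profiles the weak topology of $L^2$, which here is uniform convergence of primitives. The set is compact, $\Phi$ is continuous, and $C$ is convex and lower semi-continuous. The cost $C$ vanishes only at the constant profile $\pi$. We call $m=\Phi(\pi)>0$ the *mean*.

Let $J_n$ be a chain with generator $nQ$ and any fixed initial law. Let $M_n(t)$ be the number of jobs at time $t$ when the arrival rates are $n\lambda$, and let $p_n(s)$ be the point mass at $J_n(t-s)$. We use two known results.

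1. The profiles $p_n$ satisfy an LDP with rate function $C$ ([9, Ch. 7, §4]; see also [12]). By contraction, $\Phi(p_n)$ satisfies an LDP with rate function
$$\psi(\gamma)=\min\{C(p):\Phi(p)=\gamma\},\qquad \min\emptyset=\infty.$$
2. The variable $M_n(t)$ is Poisson with random parameter $n\Phi(p_n)$. By [13, Th. 3.4], $M_n(t)/n$ therefore satisfies an LDP with rate function
$$I(a)=\min_{\gamma\ge0}[\ell(\gamma;a)+\psi(\gamma)]=\min_p[\ell(\Phi(p);a)+C(p)],\qquad a\ge0.\tag{1}$$

Here
$$\ell(\gamma;a)=\gamma-a+a\log(a/\gamma)=\sup_{\theta>-1}[a\log(1+\theta)-\theta\gamma],\tag{2}$$
with $\ell(\gamma;0)=\gamma$, and $\ell(0;a)=\infty$ for $a>0$. This function is jointly convex and homogeneous of degree one.

Let $\mathcal C_m$ be the closure, under locally uniform convergence on $[0,\infty)$, of the set of rate functions (1) of queues with mean $m$. Define $\mathcal C_m^{\rm I}$ and $\mathcal C_m^{\rm II}$ in the same way, using only queues with constant $\kappa$ and constant $\mu$, respectively. Our problem is to identify $\mathcal C_m$ and compare it with these two subsets.

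Two rescalings will be useful. Dividing $Q,\lambda,\mu$ by $t$ moves the horizon from $1$ to $t$, so the three sets do not depend on $t$. Multiplying $Q$ and $\lambda$ by $\eta>0$ multiplies $C$ and $\Phi$ by $\eta$, so that
$$m\mapsto\eta m,\qquad I\mapsto\eta I(\cdot/\eta).\tag{3}$$
The same map takes $\mathcal F_m$ onto $\mathcal F_{\eta m}$.

We first record the elementary constraints.

**Lemma 2.1.** *The function $I$ is continuous, vanishes at $m$, and satisfies (F1) and (F2). If $\mu$ is constant, then $I$ is convex.*

*Proof.* On the segment from a profile $p$ to $\pi$, the cost is at most $C(p)$, and $\Phi$ takes every value between $\Phi(p)$ and $m$. Hence $\psi$ is non-increasing on $[0,m]$, and Lemma B.1 applies. If $\mu$ is constant, then $\Phi$ is affine, so the last bracket in (1) is jointly convex in $(p,a)$. ∎

## 3 A formula for the rate function

When $\mu$ is not constant, $\Phi$ is in general nonlinear. We remove the nonlinearity by the substitution
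$$u=w_p(s),\qquad \rho(u)=\frac{p(s)}{\langle p(s),\mu\rangle},\qquad U=w_p(t).$$
The map $w_p$ is bi-Lipschitz, and $\rho(u)\,du=p(s)\,ds$.

Put $\Delta_\mu=\{\rho\ge0:\langle\rho,\mu\rangle=1\}$. Profiles then correspond bijectively to pairs $(U,\rho)$ with $U\in[\mu_-t,\mu_+t]$, $\rho:[0,U]\to\Delta_\mu$ measurable, and
$$\int_0^U|\rho(u)|\,du=t.\tag{4}$$
The inverse substitution is $s=\int_0^u|\rho|$, $p=\rho/|\rho|$. Since $D$ is homogeneous of degree one,
$$\Phi(p)=\int_0^U\langle\rho(u),g(u)\rangle\,du,\qquad C(p)=\int_0^UD(\rho(u))\,du.\tag{5}$$
Any failure of convexity is now due to the single variable $U$.

Let $\Lambda(v)$ and $h(v)$ be the Perron eigenvalues of $Q+\operatorname{diag}v$ and $(\operatorname{diag}\mu)^{-1}(Q+\operatorname{diag}v)$, respectively. Lemma A.1 shows that
$$h(v)=\max_{\rho\in\Delta_\mu}[\langle\rho,v\rangle-D(\rho)],\tag{6}$$
with unique maximizer $\nabla h(v)$. Define
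$$H(\theta,c,U)=ct+\int_0^Uh(\theta g(u)-c\mathbf 1)\,du.$$

**Proposition 3.1.** *For every queue and every $a\ge0$,*
$$I(a)=\min_{U\in[\mu_-t,\mu_+t]}\ \sup_{\theta>-1,\ c\in\mathbb R}\,[a\log(1+\theta)-H(\theta,c,U)].$$

*Proof.* Fix $U$. For measurable $\rho:[0,U]\to\Delta_\mu$ put
$$L(\rho;\theta,c)=a\log(1+\theta)-ct+\int_0^U\big[D(\rho)-\langle\rho,\theta g-c\mathbf 1\rangle\big]\,du.$$
By (2) and (5), the supremum of $L$ over $(\theta,c)$ equals $\ell(\Phi(p);a)+C(p)$ if (4) holds, and is infinite otherwise. By (6), the minimum of $L$ over $\rho$ equals $a\log(1+\theta)-H(\theta,c,U)$.

The functions $\rho$ form a convex, weakly compact subset of $L^2$, on which $L$ is convex and lower semi-continuous. In $(\theta,c)$, the function $L$ is concave and continuous. Under these conditions Sion's minimax theorem [14] gives $\min_\rho\sup_{\theta,c}L=\sup_{\theta,c}\min_\rho L$. Minimizing over $U$ and using (1) completes the proof. ∎

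So $I$ is the lower envelope of a one-parameter family of convex functions. Above the mean, the optimal parameter can be identified and the envelope is itself convex.

**Theorem 3.2.** *For every queue and every $\theta\ge0$, the equations*
$$c=\Lambda(\theta g(U)),\qquad \int_0^U\big|\nabla h(\theta g(u)-c\mathbf 1)\big|\,du=t\tag{7}$$
*have a unique solution $(c_\theta,U_\theta)$ with $U_\theta\ge0$. The function $K(\theta)=H(\theta,c_\theta,U_\theta)$ is convex and real analytic, and*
$$K(\theta)=\max_p[\theta\Phi(p)-C(p)]=\min_{c\in\mathbb R}\Big[ct+\int_0^{\mu_+t}h(\theta g(u)-c\mathbf 1)^+\,du\Big].\tag{8}$$
*The map $\theta\mapsto a_\theta=(1+\theta)K'(\theta)$ is an increasing bijection from $[0,\infty)$ onto $[m,\infty)$, and*
$$I(a_\theta)=a_\theta\log(1+\theta)-K(\theta).\tag{9}$$
*In particular, $I$ is real analytic with $I''>0$ on $(m,\infty)$. For each $a\ge m$, the minimizing profile in (1) is unique.*

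*Proof.* Put $v(u)=\theta g(u)-\Lambda(\theta g(U))\mathbf 1$ and
$$T(\theta,U)=\int_0^U\langle\nabla h(v(u)),\mathbf 1\rangle\,du.$$
The function $T$ is real analytic. Since $\nabla h\in\Delta_\mu$, we have $U/\mu_+\le T(\theta,U)\le U/\mu_-$ for $U\ge0$. Moreover,
$$\frac{\partial T}{\partial U}=|\nabla h(v(U))|-\theta\,\big\langle\nabla\Lambda(\theta g(U)),g'(U)\big\rangle\int_0^U\big\langle\mathbf 1,\nabla^2h(v(u))\mathbf 1\big\rangle\,du.$$
Here $\theta\ge0$, $\nabla\Lambda\ge0$, $g'\le0$, and $h$ is convex. Thus $\partial T/\partial U\ge1/\mu_+$. It follows that (7) has a unique solution, and that $U_\theta\in[\mu_-t,\mu_+t]$. By the implicit function theorem, $U_\theta$, $c_\theta$ and $K$ are real analytic.

For $u\ge0$ put $\rho_\theta(u)=\nabla h(\theta g(u)-c_\theta\mathbf 1)$. The pair $(U_\theta,\rho_\theta)$ satisfies (4), so it defines a profile $p_\theta$.

Let $p$ be any profile, with pair $(U,\rho)$, and let $c\in\mathbb R$. Equations (4)–(6) give
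$$
\begin{aligned}
\theta\Phi(p)-C(p)&=ct+\int_0^U\big[\langle\rho,\theta g-c\mathbf 1\rangle-D(\rho)\big]\,du\\
&\le H(\theta,c,U)\le ct+\int_0^{\mu_+t}h(\theta g(u)-c\mathbf 1)^+\,du.
\end{aligned}\tag{10}
$$
The function $u\mapsto h(\theta g(u)-c_\theta\mathbf 1)$ is non-increasing. It vanishes at $U_\theta$, because $\Lambda(\theta g(U_\theta)-c_\theta\mathbf 1)=0$. Hence for $c=c_\theta$ the last expression in (10) equals $K(\theta)$, and both inequalities are equalities when $p=p_\theta$. This proves (8).

Any maximizer in (8) also gives equality in (10) with $c=c_\theta$. It therefore has $\rho=\rho_\theta$ almost everywhere on $[0,U]$, and then (4) forces $U=U_\theta$. So $p_\theta$ is the unique maximizer. In particular, $p_0=\pi$.

By (8), $K$ is convex and $K'(\theta)=\Phi(p_\theta)$ for $\theta>0$. By continuity this identity also holds at $\theta=0$. Thus $a_0=K'(0)=m$ and
$$\frac{da_\theta}{d\theta}=K'(\theta)+(1+\theta)K''(\theta)\ge m,$$
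which proves the claim about $a_\theta$.

Finally, (2) and (8) show that every profile satisfies
$$\ell(\Phi(p);a_\theta)+C(p)\ge a_\theta\log(1+\theta)-\theta\Phi(p)+C(p)\ge a_\theta\log(1+\theta)-K(\theta).$$
The second inequality is an equality only for $p=p_\theta$. For this profile the first is an equality too, since $a_\theta=(1+\theta)\Phi(p_\theta)$. This gives (9), analyticity and uniqueness. Differentiating (9) for $\theta>0$ yields
$$I'(a_\theta)=\log(1+\theta),\qquad I''(a_\theta)=\frac1{a_\theta+(1+\theta)^2K''(\theta)}>0.\qquad∎$$

The sign of $\theta$ was used twice: to make $T$ monotone, and to make $U_\theta$ a maximizer of $H(\theta,c_\theta,\cdot)$. Both steps rest on the fact that $g$ is non-increasing. For deviations below the mean, this monotonicity works in the opposite direction.

The theorem also applies to a question about the unscaled chain. By [13, Ex. 4.6], its overflow rate function is $\ell(a_+;\cdot)$, where $a_+$ is the supremum of the Poisson parameter over all background paths. Such paths are dense among profiles, so $a_+=\max_p\Phi(p)$. This number was determined for Models I and II in [2, 4]. The following formula covers the general model with positive work rates.

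**Corollary 3.3.** *For every queue,*
$$a_+=\inf_{c\in\mathbb R}\Big[ct+\int_0^{\mu_+t}\max_i\frac{(\lambda_ie^{-\kappa_iu}-c)^+}{\mu_i}\,du\Big].$$

*Proof.* The function $D$ is bounded on $\Delta$ and on $\Delta_\mu$. Hence $K(\theta)-\theta a_+$ is bounded in $\theta\ge0$, and $h(v)-\max_iv_i/\mu_i$ is bounded in $v$. In (8), replace $c$ by $\theta c$, divide by $\theta$, and let $\theta\to\infty$. ∎

## 4 A characterization of the rate functions

We now show that there are no further constraints. It is convenient to prescribe $\psi$ first and to pass to $I$ afterwards.

**Definition 4.1.** A lower semi-continuous function $\chi:[0,\infty)\to[0,\infty]$ is *admissible* for $m$ if $\chi(m)=0$, $\chi$ is finite and non-increasing on $[0,m]$, and $\chi$ is convex on $[m,\infty)$.

An admissible function is non-decreasing on $[m,\infty)$.

The environment below has one level for each target value of the Poisson parameter. Its exit rates set the cost of staying at each level. Ordinarily, dividing time between levels would produce a convex hull, as it does for slowly switching chains (cf. [16]). To prevent this below the mean, we give the levels widely separated work rates and the jobs widely separated requirements. The Poisson parameter is then governed by the highest level that is used for a non-negligible time.

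**Proposition 4.2.** *Let $\chi$ be admissible for $m>0$. There are queues with means $m_k\to m$ whose functions $\psi_k$ have the following properties.*

- **(L)** *If $\gamma_k\to\gamma$, then $\liminf_k\psi_k(\gamma_k)\ge\chi(\gamma)$.*
- **(U)** *For each $\gamma\ge0$ there are $\gamma_k\to\gamma$ with $\limsup_k\psi_k(\gamma_k)\le\chi(\gamma)$.*

*If $\chi$ is convex on $[0,\infty)$, then both $\kappa$ and $\mu$ can be taken constant.*

*Proof.* Take $t=1$ and $k\ge2$.

*The queue.* Put $x_j=jm/k$, $\sigma_j=k^{\min(j,k)}$ and
$$A=\{j\in\{0,\dots,k^2\}:\chi(x_j)<\infty\}.$$
The set $A$ contains $0,\dots,k$. A state is a pair $(j,r)$ consisting of a *level* $j\in A$ and a *class* $r\in\{0,\dots,k\}$. Set $\mu_{jr}=\sigma_j$ and
$$\kappa_{j0}=0,\qquad \lambda_{j0}=(k+1)(x_j-m)^+,$$
$$\kappa_{jr}=k^{-r},\qquad \lambda_{jr}=(k+1)\frac mk\,\sigma_jk^{-r}\qquad(r\ge1).$$
Then
$$\frac1{k+1}\sum_{r=0}^kg_{jr}(u)=\sigma_jG'(u)+(x_j-m)^+,\qquad\text{where } G(u)=\frac mk\sum_{r=1}^k\big(1-e^{-u/k^r}\big).\tag{11}$$
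The function $G$ is increasing and bounded by $m$. Since $\sum_{r>j}k^{j-r}\le1$ and $\sum_{1\le r\le j}e^{-k^{j-r}}\le1$, we have
$$|G(k^j)-x_j|\le m/k\qquad(0\le j\le k).\tag{12}$$

The two coordinates move independently, at rates that depend on a small $\epsilon>0$. For $j\ne k$, the level jumps from $j$ to $k$ at rate $\chi(x_j)+\epsilon$, and from $k$ to $j$ at rate $\epsilon^2$. The class jumps to each other class at rate $1/\epsilon$. This chain is irreducible and reversible, so (20) gives
$$D(\rho)=\sum_r\sum_{j\ne k}\Big(\sqrt{(\chi(x_j)+\epsilon)\rho_{jr}}-\epsilon\sqrt{\rho_{kr}}\Big)^2+\frac{B(\rho)}\epsilon,\tag{13}$$
where $B(\rho)=\sum_j\sum_{r<r'}(\sqrt{\rho_{jr}}-\sqrt{\rho_{jr'}})^2$. As $\epsilon\downarrow0$, the double sum in (13) converges to $\sum_{j,r}\chi(x_j)\rho_{jr}$, uniformly on $\Delta$.

*Reduction to occupation times.* For a profile $p$, let $z_j=\int_0^1\sum_rp_{jr}(s)\,ds$, and put
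$$\Phi^\circ(z)=G\Big(\sum_jz_j\sigma_j\Big)+\sum_jz_j(x_j-m)^+,\qquad C^\circ(z)=\sum_jz_j\chi(x_j).$$
Call $p$ *balanced* if $p_{jr}(s)$ does not depend on $r$. In that case $B(p(s))=0$, and (11) gives $\Phi(p)=\Phi^\circ(z)$.

Averaging an arbitrary profile over $r$ gives a balanced profile with the same $z$ and the same $w_p$. The averaging changes each $p_{jr}(s)$ by at most $2\sqrt{B(p(s))}$. Therefore
$$|\Phi(p)-\Phi^\circ(z)|\le2|\lambda|\int_0^1\sqrt{B(p(s))}\,ds\le2|\lambda|\sqrt{\epsilon\,C(p)}.$$
Since $\lambda$ does not depend on $\epsilon$, we can choose $\epsilon=\epsilon_k$ so small that all profiles satisfy
$$|\Phi(p)-\Phi^\circ(z)|\le\sqrt{C(p)}/k,\qquad C(p)\ge C^\circ(z)-1/k,\tag{14}$$
and balanced profiles also satisfy $C(p)\le C^\circ(z)+1/k$.

The stationary law is balanced and gives each level $j\ne k$ mass at most $\epsilon$. So we may require in addition that $|m_k-G(k^k)|\le1/k$. By (12), $m_k\to m$.

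*Proof of (U).* We may assume that $\chi(\gamma)<\infty$. Choose $x_j$ in the closed interval between $\gamma$ and $m$, with $|x_j-\gamma|\le m/k$. Then $\chi(x_j)\le\chi(\gamma)$, and $j\in A$ for large $k$. The balanced profile that stays at level $j$ has cost at most $\chi(\gamma)+1/k$. By (12), its value of $\Phi$ is within $m/k$ of $x_j$.

*Proof of (L).* We claim that for every probability vector $z$ on $A$ there is $y\ge0$ with
$$|y-\Phi^\circ(z)|\le2m/k,\qquad C^\circ(z)\ge(1-1/k)\chi(y).\tag{15}$$

If $\Phi^\circ(z)\ge m$, take $y=\Phi^\circ(z)$. Since $G\le m$, we have $y\le\sum_jz_j\max(x_j,m)$. Monotonicity and convexity of $\chi$ on $[m,\infty)$ give $\chi(y)\le C^\circ(z)$.

If $m-2m/k\le\Phi^\circ(z)<m$, take $y=m$.

In the remaining case, take $y=\Phi^\circ(z)+2m/k<m$. Choose $i\in\{0,\dots,k\}$ with
$$k^i\le\sum_jz_j\sigma_j<k^{i+1}.$$
By (12), $\Phi^\circ(z)\ge x_i-m/k$. Hence $x_{i+1}\le y<m$, and so $i+2\le k$. All levels $j\ge i+2$ have $\sigma_j\ge k^{i+2}$, so their total mass under $z$ is at most $1/k$. All other levels have $x_j\le y$, and hence $\chi(x_j)\ge\chi(y)$. This proves (15).

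Now let $\gamma_k\to\gamma$. It suffices to consider a subsequence on which $\psi_k(\gamma_k)$ is bounded. Apply (14) and (15) to profiles attaining $\psi_k(\gamma_k)$. This gives $y_k\to\gamma$ with
$$\psi_k(\gamma_k)\ge(1-1/k)\chi(y_k)-1/k,$$
and (L) follows by lower semi-continuity.

*The convex case.* Omit the classes, keep the level chain, and put $\lambda_j=x_j$, $\kappa_j=0$, $\mu_j=1$. Then $\Phi(p)=\sum_jz_jx_j$. Take this as $\Phi^\circ(z)$. Jensen's inequality gives (15) with $y=\Phi^\circ(z)$, and the rest of the argument is unchanged. ∎

The zero values of $\kappa$ are only a convenience. Replacing them by a sufficiently small positive number changes $\Phi$ by at most $1/k$, uniformly in $p$, which preserves the conclusions.

**Theorem 4.3.** *For all $t>0$ and $m>0$, we have $\mathcal C_m=\mathcal F_m$. Moreover, $\mathcal C_m^{\rm II}$ is the set of convex members of $\mathcal F_m$, and $\mathcal C_m^{\rm II}\subset\mathcal C_m^{\rm I}$.*

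*Proof.* By Lemma 2.1 and Theorem 3.2, every rate function with mean $m$ lies in $\mathcal F_m$. This set is closed, so $\mathcal C_m\subset\mathcal F_m$. By Lemma 2.1, the members of $\mathcal C_m^{\rm II}$ are convex.

Conversely, let $F\in\mathcal F_m$. By Lemma B.2, there is an admissible $\chi$ with $F(a)=\min_\gamma[\ell(\gamma;a)+\chi(\gamma)]$. Take the queues of Proposition 4.2. By Lemma B.3, their rate functions $I_k$ converge pointwise to $F$.

The convergence is uniform on compact subsets of $(0,\infty)$, because the functions $\ell(m_k;\cdot)-I_k$ are convex. It is uniform on $[0,m/2]$, because the $I_k$ are eventually monotone there and $F$ is continuous. Rescaling by (3) with $\eta=m/m_k\to1$ makes every mean equal to $m$ and preserves the limit. So $F\in\mathcal C_m$.

If $F$ is convex, then so is $\chi$, by Lemma B.2. The queues can then be chosen with $\kappa$ and $\mu$ constant, so $F\in\mathcal C_m^{\rm I}\cap\mathcal C_m^{\rm II}$. ∎

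## 5 Examples: corners and the classical models

Theorem 4.3 concerns limits, and a limit of smooth functions may have corners. The first two examples show that corners occur in actual rate functions. By a *corner* we mean a point $a>0$ with $I'(a-)>I'(a+)$. A function with a corner is not convex.

**Example 5.1 (two states suffice).** Consider Model I with
$$t=1,\qquad q_{12}=q_{21}=1,\qquad \kappa=(1,1),\qquad \mu=(1,101),\qquad \lambda=10\mu.$$
If $z=\int_0^1p_2(s)\,ds$, then $\Phi(p)=\gamma(z):=10(1-e^{-1-100z})$. By (20) and Jensen's inequality,
$$\psi(\gamma(z))=1-2\sqrt{z(1-z)}.$$
The mean is $m=\gamma(1/2)<10$.

Put $x=\gamma(0.04)$. Then $9.9<x<m$ and $\psi(x)>0.6$, so $m+\psi(m)<x+\psi(x)$. Also $I(1)\le\ell(\gamma(0);1)+1<4.5$, whereas $\ell(\gamma;1)>6$ for $\gamma\ge x$. Thus every optimal $\gamma$ in (1) for $a=1$ is smaller than $x$, while $\gamma=m$ is optimal for $a=m$. By Lemma B.4, $I$ has a corner in $[1,m]$. At such a point, the optimal fraction of time in the fast state jumps.

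**Example 5.2 (arbitrarily many corners).** Fix $N\in\mathbb N$ and a large $L\ge6$, and put $m=(N+1)L$. Define
$$\chi(\gamma)=N+1-\lfloor\gamma/L\rfloor\quad(\gamma\le m),\qquad \chi(\gamma)=\infty\quad(\gamma>m).$$
This function is admissible. Take the queues of Proposition 4.2.

For $1\le j\le N$, let $a_j^\pm=(j\pm\frac13)L$. By homogeneity of $\ell$, we can choose $L$ so that $\ell(\gamma;a_j^\pm)>N+2$ whenever $|\gamma-a_j^\pm|\ge L/6$. Lemma B.3 gives $\lim_kI_k(a_j^\pm)\le N+1$. So for large $k$, every optimal $\gamma$ for $a_j^\pm$ is at distance less than $L/6$ from $a_j^\pm$. In particular, $x=jL-\frac12$ lies strictly between the optimal values for $a_j^-$ and those for $a_j^+$.

By (L) and (U), there are $y_k\to jL$ with
$$\limsup_k[y_k+\psi_k(y_k)]\le jL+\chi(jL),\qquad \liminf_k[x+\psi_k(x)]\ge jL+\chi(jL)+\tfrac12.$$
For large $k$, Lemma B.4 now gives a corner of $I_k$ in each of the $N$ disjoint intervals $[a_j^-,a_j^+]$.

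The next example shows that Theorem 4.3 needs the joint modulation of requirements and work rate introduced in [13].

**Example 5.3 (a shape outside Model I).** Let $\chi$ equal $2$ on $[0,\frac12)$, $1$ on $[\frac12,1)$, $0$ at $1$, and $\infty$ on $(1,\infty)$. Put
$$F_m(a)=\min_\gamma[\ell(\gamma;a)+\chi(\gamma/m)].$$
This function equals $\ell(m;\cdot)$ on $[m,\infty)$, so Lemma B.1 gives $F_m\in\mathcal F_m$. We claim that $F_m\notin\mathcal C_m^{\rm I}$ for all large $m$.

Suppose not, and take $t=1$. Along some sequence $m\to\infty$, there are queues with constant $\kappa$ and mean $m$ such that $\sup_{[0,m]}|I-F_m|\to0$. Write $\hat\lambda=\lambda/m$ and
$$\hat\Phi(p)=\Phi(p)/m=\int_0^1\langle p(s),\hat\lambda\rangle e^{-\kappa w_p(s)}\,ds.$$

For fixed $x\in[0,1]$, we have $F_m(mx)=\min_y[m\ell(y;x)+\chi(y)]\le\chi(x)$. The minimizing $y$ tends to $x$, so lower semi-continuity gives $F_m(mx)\to\chi(x)$. Hence $I(mx)\to\chi(x)$. Since $C(p)\ge I(\Phi(p))$, property (F2) shows that, uniformly in $p$,
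$$\hat\Phi(p)\le x\quad\Longrightarrow\quad C(p)\ge\chi(x)-o(1).\tag{16}$$
Also $I(mx)=\min_p[m\ell(\hat\Phi(p);x)+C(p)]$. Minimizers $p^0$ and $p^1$ for $x=0$ and $x=\frac12$ therefore satisfy
$$\hat\Phi(p^0)\to0,\quad C(p^0)\le2+o(1),\qquad \hat\Phi(p^1)\to\tfrac12,\quad C(p^1)\le1+o(1).\tag{17}$$

We first bound the service given under these two profiles. Put $\delta=1-\min\{\hat\Phi(p):C(p)\le\frac12\}$. Then $\delta\in[0,1]$, and $\delta\to0$ by (16).

Let $\rho\ge0$ satisfy $|\rho|+2D(\rho)=1$, and put $\alpha=\langle\rho,\hat\lambda\rangle$ and $\beta=\kappa\langle\rho,\mu\rangle$. The profile equal to $\rho/|\rho|$ on $[0,|\rho|]$ and to $\pi$ afterwards has cost $D(\rho)\le\frac12$. If $\beta>0$, it follows that
$$1-\delta\le\alpha\,\frac{1-e^{-\beta}}\beta+e^{-\beta}.$$
Since $\beta/(1-e^{-\beta})\le1+\beta$, we obtain $\alpha\ge(1-\delta)\beta-\delta$. This also holds for $\beta=0$. By homogeneity, every $\rho\ge0$ satisfies
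$$\langle\rho,\hat\lambda\rangle\ge(1-\delta)\kappa\langle\rho,\mu\rangle-\delta\big(|\rho|+2D(\rho)\big).$$
Substituting $\rho=p(s)$ and integrating against $e^{-\kappa w_p(s)}$ gives
$$\hat\Phi(p)\ge(1-\delta)\big(1-e^{-\kappa w_p(1)}\big)-\delta(1+2C(p)).\tag{18}$$

By (17) and (18), both $p^0$ and $p^1$ eventually satisfy $e^{\kappa w_p(1)}\le3$. For these profiles, then, $\int_0^1\langle p,\hat\lambda\rangle\,ds\le3\hat\Phi(p)$. Their mixture $p=\frac34p^0+\frac14p^1$ satisfies
$$\hat\Phi(p)\le\int_0^1\langle p,\hat\lambda\rangle\,ds\le\tfrac38+o(1),\qquad C(p)\le\tfrac74+o(1).$$
This contradicts (16) at $x=\frac25$, where $\chi(x)=2$. The claim follows.

The rescaling (3) moves Examples 5.1 and 5.3 to any mean. Together with Theorem 4.3, this gives the following comparison.

**Corollary 5.4.** *For every $m>0$, we have $\mathcal C_m^{\rm II}\subsetneq\mathcal C_m^{\rm I}\subsetneq\mathcal C_m$.*

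## 6 Discussion and concluding remarks

Under the linear scaling, the two tails of the queue behave very differently. Each level of overflow has one optimal profile, which is found by solving the monotone equation behind (7). Underflow may pass through arbitrarily many abrupt changes of cause. By Proposition 3.1, these all come from the choice of one quantity, the total work $U$ that a server can deliver by time $t$.

Several questions remain open. We have placed $\mathcal C_m^{\rm I}$ strictly between two explicit sets, but have not identified it. Our construction uses growing state spaces and widely separated rates, and it would be interesting to know how many corners are possible with a given number of states. One may also ask whether convexity above the mean survives in networks, where each station has its own work clock.

## A Properties of Perron eigenvalues

The Donsker–Varadhan function [8] is
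$$D(\rho)=\sup_{f\in(0,\infty)^{\mathcal E}}\Big[-\sum_i\rho_i\frac{(Qf)_i}{f_i}\Big],\qquad\rho\ge0.$$
It is convex, lower semi-continuous and homogeneous of degree one, and $0\le D(\rho)\le|\rho|\max_i|q_{ii}|$.

We use the following standard facts. The Perron eigenvalue $\Lambda$ is real analytic, with $\Lambda(v+c\mathbf 1)=\Lambda(v)+c$, $\Lambda(0)=0$ and $\nabla\Lambda(0)=\pi$. Moreover,
$$\Lambda(v)=\max_{\rho\in\Delta}[\langle\rho,v\rangle-D(\rho)],\tag{19}$$
with unique maximizer $\nabla\Lambda(v)$. If $Q$ is reversible, then
$$D(\rho)=\sum_{\{i,j\}}\big(\sqrt{\rho_iq_{ij}}-\sqrt{\rho_jq_{ji}}\big)^2,\tag{20}$$
where the sum runs over unordered pairs of distinct states.

**Lemma A.1.** *The function $h$ is real analytic, convex and non-decreasing in each coordinate. It satisfies (6), with unique maximizer $\nabla h(v)$. Moreover, $h(v)=0$ if and only if $\Lambda(v)=0$.*

*Proof.* A positive eigenvector belonging to $h(v)$ is a null vector of $Q+\operatorname{diag}(v-h(v)\mu)$. Hence $\Lambda(v-h(v)\mu)=0$. The map $z\mapsto\Lambda(v-z\mu)$ has derivative at most $-\mu_-$. So $h(v)$ is its only zero, and $h$ is real analytic by the implicit function theorem. This also gives the last assertion.

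By (19) and homogeneity, $\langle\rho,v-h(v)\mu\rangle-D(\rho)\le0$ for all $\rho\ge0$, with equality exactly on one ray. Restricting to $\Delta_\mu$ gives (6) and uniqueness. Convexity and monotonicity follow from (6). The maximizer is a subgradient of $h$, so it equals $\nabla h(v)$. ∎

## B Properties of Poisson rate functions

For lower semi-continuous $\chi:[0,\infty)\to[0,\infty]$ with $\chi(m)=0$, define
$$I_\chi(a)=\min_{\gamma\ge0}[\ell(\gamma;a)+\chi(\gamma)].$$
The minimum is attained, because $\ell(\cdot\,;a)$ is continuous as a map into $[0,\infty]$ and tends to infinity. We call a minimizer *optimal for $a$*. For $\gamma>0$ we have
$$\ell(m;a)-\ell(\gamma;a)=a\log(\gamma/m)+m-\gamma.\tag{21}$$

**Lemma B.1.** *If $\chi$ is non-increasing on $[0,m]$, then $I_\chi$ is continuous, vanishes at $m$, and satisfies (F1) and (F2).*

*Proof.* Taking $\gamma=m$ gives $0\le I_\chi\le\ell(m;\cdot)$. By monotonicity of $\chi$, omitting $\gamma=0$ does not change the infimum, even for $a=0$. So (21) expresses $\ell(m;\cdot)-I_\chi$ as a finite-valued supremum of affine functions. It is therefore convex and continuous on $[0,\infty)$.

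Let $a<b\le m$, and let $\gamma$ be optimal for $a$. If $\gamma\ge b$, then $\ell(\gamma;b)\le\ell(\gamma;a)$, so $I_\chi(b)\le I_\chi(a)$. If $\gamma<b$, then $I_\chi(b)\le\chi(b)\le\chi(\gamma)\le I_\chi(a)$. ∎

The inversion in the next lemma is the $c$-transform of optimal transport [15, Ch. 5]. What we need in addition is that it preserves the shape conditions.

**Lemma B.2.** *Every $F\in\mathcal F_m$ equals $I_\chi$ for an admissible $\chi$, which is convex if $F$ is convex.*

*Proof.* Define
$$\chi(\gamma)=\sup_{a\ge0}[F(a)-\ell(\gamma;a)]=\sup_{x\ge0}[F(\gamma x)-\gamma\,\ell(1;x)].$$
The second form shows that $\chi$ is lower semi-continuous, and convex if $F$ is. Also $\chi\ge F$, $\chi(0)=F(0)$, and $\chi(m)=0$ by (F1).

Let $\gamma\le m$. For $a\in[\gamma,m]$ we have $F(a)\le F(\gamma)$. For $a\ge m$ we have $F(a)\le\ell(m;a)\le\ell(\gamma;a)$. So no $a>\gamma$ improves on $a=\gamma$, and we may restrict the supremum to $x\le1$. Each remaining term is non-increasing in $\gamma\in[0,m]$ and at most $F(0)$.

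For $\gamma\ge m$, the symmetric argument restricts the supremum to $x\ge1$, since $F$ is non-decreasing on $[m,\infty)$. By (F3), each remaining term is convex in $\gamma\in[m,\infty)$. Hence $\chi$ is admissible.

By construction, $F\le I_\chi$. Given $b>0$, choose $\gamma$ so that $\log(\gamma/m)$ is a subgradient of $\ell(m;\cdot)-F$ at $b$. By (21), $\ell(\gamma;\cdot)-F$ is minimal at $b$. Thus $F(b)=\ell(\gamma;b)+\chi(\gamma)\ge I_\chi(b)$. For $b=0$, take $\gamma=0$. ∎

**Lemma B.3.** *If queues with means $m_k\to m$ satisfy (L) and (U), then their rate functions $I_k$ converge pointwise to $I_\chi$.*

*Proof.* Property (U) gives $\limsup_kI_k(a)\le I_\chi(a)$. Optimal values $\gamma_k$ for $a$ are bounded, because $\ell(\gamma_k;a)\le I_k(a)\le\ell(m_k;a)$. Applying (L) along convergent subsequences gives $\liminf_kI_k(a)\ge I_\chi(a)$. ∎

**Lemma B.4.** *For a queue, let $\gamma'$ and $\gamma''$ be optimal in (1) for $a'$ and $a''$, where $0<a'<a''$. Suppose that $\gamma'<x<\gamma''$, and that $y+\psi(y)<x+\psi(x)$ for some $y>x$. Then $I$ has a corner in $[a',a'']$.*

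*Proof.* By (F1), the one-sided derivatives of $I$ exist on $(0,\infty)$ and satisfy $I'(a-)\ge I'(a+)$. Suppose there is no corner in $[a',a'']$. Then $I'$ exists there, and it is continuous, again by (F1).

If $\gamma$ is optimal for $a\in[a',a'']$, then $\ell(\gamma;\cdot)+\psi(\gamma)$ touches $I$ from above at $a$. Hence $\gamma=ae^{-I'(a)}$. By the intermediate value theorem, $x$ is optimal for some $a$. But $\ell(y;a)-\ell(x;a)\le y-x$, so $y$ gives a strictly smaller value in (1). This is a contradiction. ∎
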